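\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rp}{r_{\mathrm p}}
\newcommand{\rc}{r_{\mathrm c}}
\newcommand{\rs}{r^\star}
\newcommand{\alg}{\texttt{BALA}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf\Large A Bundle as Large as the Optimal Rank Is Not Enough:\\
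Lower Bounds for the Bundle-based Augmented Lagrangian Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the bundle-based augmented Lagrangian algorithm (\alg) of Liao and Zheng on semidefinite programs (SDPs). Its inner approximation uses $\rp$ past and $\rc$ current eigenvectors. On \emph{regular} SDPs, which have unique and strictly complementary solutions, the dual complexity is $\bigO(1/\epsilon)$, and a linear rate is known for suitable parameters once $\rc$ reaches the optimal rank $\rs$. We show that past eigenvectors cannot be counted toward this requirement. On \emph{every} regular SDP of order $n$ with $2\le\rs<n$, the choice $(\rp,\rc)=(\rs-1,1)$ needs $\Theta(1/\epsilon)$ iterations in the worst case over bounded initializations. On an explicit $3\times3$ SDP, an open set of initializations gives primal and dual cost gaps of order exactly $1/k$ for all $k$. Finally, for all $1\le\rp,\rc\le\rs-1$, and thus for bundles of dimension up to $2\rs-2$, we construct a regular SDP with worst-case dual complexity $\Theta(1/\epsilon)$. These results hold for every fixed penalty and descent parameter and do not depend on how ties are broken.
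\end{abstract}

\section{Introduction}
This paper concerns the semidefinite program (SDP)
\begin{equation}\label{eq:P}
\begin{aligned}
p^\star:=\min_{X\in\Sym^n}&\quad\ip{C}{X}\\
\mathrm{subject~to}&\quad\A X=b,\\
&\quad X\in\Omega:=\{X\succeq0:\tr X\le a\},
\end{aligned}\tag{P}
\end{equation}
with data $C\in\Sym^n$, $b\in\RR^m$, a linear map $\A:\Sym^n\to\RR^m$, and a redundant trace bound $a$.

\vspace{3pt}
\noindent\textbf{Applications.} In relaxations of matrix completion, phase retrieval and Max-Cut, the rank $\rs$ of the solution is typically far below $n$ \cite{DG}. One would like to solve such problems to high accuracy while computing few eigenvectors per iteration.

\vspace{3pt}
\noindent\textbf{Bundle-based augmented Lagrangian method.} The algorithm \alg{} of Liao and Zheng \cite{LZ} minimizes the augmented Lagrangian over a simple subset $\Omega_k$ of $\Omega$, and moves the multiplier only when a descent test is passed. For SDPs, $\Omega_k$ is generated by one aggregate matrix and by the positive semidefinite matrices supported on a subspace, which we call the \emph{bundle}. The bundle is spanned by $\rp$ \emph{past} eigenvectors, taken from the last subproblem solution, and $\rc$ \emph{current} eigenvectors of the dual slack \cite[Appendix F]{LZ}. The resulting algorithm is the spectral bundle method studied in \cite{DG,LDZ}, and $\rc=1$ is the original choice of Helmberg and Rendl \cite{HR}.

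Theorem 6 of \cite{LZ} derives a linear rate from quadratic growth of the dual function and \emph{quadratic closeness} of its model. The second condition is associated there with an inner approximation that captures the optimal rank. The underlying theorem of Ding and Grimmer \cite{DG} requires $\rc\ge\rs$, and so gives no credit to past eigenvectors. Past eigenvectors are cheap, whereas current ones come from an $n\times n$ eigenproblem. This raises a question about how far the linear rate extends: \emph{is it enough that the whole bundle reaches the rank, that is, $\rp+\rc\ge\rs$?}

\vspace{3pt}
\noindent\textbf{Related works.} The closest results are upper bounds. Under strict complementarity, every pair $(\rp,\rc)$ has dual complexity $\bigO(1/\epsilon)$ \cite{DG}; this builds on general bounds for proximal bundle methods \cite{DiazG}. Liu et al.\ \cite{Liu} obtain the same order for a diagonal spectral model, and a local linear rate for a diagonally dominant model built from current eigenvectors.

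Two other lines of work suggest a positive answer to the question. Over polytopes, restricted simplicial decomposition terminates finitely once the number of retained vertices exceeds the dimension of the optimal face \cite{HLV}. Over the spectrahedron, Garber \cite{G25,G26} obtains linear rates with updates of rank at most two, using away and pairwise steps.

On the negative side, the Frank--Wolfe method is known to zigzag near a boundary solution \cite{CC,GM}, and recent lower bounds for it follow a slow trajectory in rescaled coordinates \cite{HRP}. Our arguments are in this spirit. Those results concern searches along a segment, whereas here each subproblem ranges over a cone large enough to hold the whole optimal face. We know of no earlier lower bound in the regime $\rp+\rc\ge\rs$.

\vspace{3pt}
\noindent\textbf{Our contributions.} We answer the question negatively for regular SDPs (Assumption~\ref{as:reg}). Each result holds for every fixed penalty $\rho>0$ and descent parameter $\beta\in(0,1)$.
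\begin{itemize}[leftmargin=*]\setlength{\itemsep}{0pt}
\item Let $(\rp,\rc)=(\rs-1,1)$. On \emph{every} regular SDP and for each small $\epsilon$, there is an open set of initializations, depending on $\epsilon$, from which \alg{} needs $\Omega(1/\epsilon)$ iterations to reach accuracy $\epsilon$ (Theorem~\ref{thm:every}). The known dual bound is therefore tight instance by instance.
\item The slow phase can last forever. For $(\rp,\rc)=(1,1)$ and a $3\times3$ SDP with $\rs=2$, all runs from an explicit open set have primal and dual cost gaps $\Theta(1/k)$. Along these runs, the quadratic closeness constant grows at least linearly in $k$ (Theorem~\ref{thm:forever}).
\item Nearly doubling the bundle does not improve the worst case. For all $1\le\rp,\rc\le\rs-1$, we construct a regular SDP and an initial model with an $\Omega(1/\epsilon)$ lower bound (Theorem~\ref{thm:large}). The range of $\rc$ is the largest possible, by \cite{DG}.
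\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:pre} recalls \alg{} and its known rates. Section~\ref{sec:idea} describes the mechanism behind our examples, and Section~\ref{sec:main} states the lower bounds. Section~\ref{sec:end} lists open questions. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
Norms are Euclidean or Frobenius, $e_i$ is a coordinate vector, and $\oplus$ forms direct sums and block diagonal matrices. In the examples, we identify a space of symmetric matrices isometrically with $\RR^m$.

\subsection{\alg{} and its spectral inner approximation}
Write $Z(y)=C-\A^*y$ and
\[
\Lag(X,y)=\ip CX+\ip y{b-\A X},\qquad \Lag_\rho(X,y)=\Lag(X,y)+\tfrac\rho2\|b-\A X\|^2 .
\]
The dual problem is to minimize the Lipschitz convex function
\[
g(y)=-\min_{X\in\Omega}\Lag(X,y)=-\ip by+a\max\{0,-\lambda_{\min}(Z(y))\},
\]
whose optimal value is $g^\star=-p^\star$. The state of \alg{} consists of a multiplier $y_k$, an aggregate $\bar X_k\succeq0$ of unit trace, and a bundle $\V_k\subseteq\RR^n$. These define
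\[
\Omega_k=\{\eta\bar X_k+P:\ \eta\ge0,\ P\succeq0,\ \range P\subseteq\V_k,\ \eta+\tr P\le a\},
\qquad g_k(y)=-\min_{X\in\Omega_k}\Lag(X,y).
\]
Iteration $k$ proceeds as follows \cite[Appendix F]{LZ}.

\vspace{3pt}
\noindent\textbf{Step a) Candidates.} Find a minimizer $W_{k+1}=\eta\bar X_k+P$ of $\Lag_\rho(\cdot,y_k)$ over $\Omega_k$, and put $z_{k+1}=y_k+\rho(b-\A W_{k+1})$.

\vspace{3pt}
\noindent\textbf{Step b) Descent test.} If $g(y_k)-g(z_{k+1})\ge\beta\,(g(y_k)-g_k(z_{k+1}))$, put $y_{k+1}=z_{k+1}$ (a \emph{descent step}). Otherwise put $y_{k+1}=y_k$ (a \emph{null step}).

\vspace{3pt}
\noindent\textbf{Step c) Model update.} The past eigenvectors are $\rp$ leading orthonormal eigenvectors of $P$ in $\V_k$. Let $R$ be their part of the spectral decomposition of $P$. The current eigenvectors are orthonormal eigenvectors for the $\rc$ smallest eigenvalues of $Z(z_{k+1})$. Let $\V_{k+1}$ be the span of both groups, and put $\bar X_{k+1}=(W_{k+1}-R)/\tr(W_{k+1}-R)$, or $\bar X_{k+1}=\bar X_k$ if $W_{k+1}=R$.

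\vspace{3pt}
By construction, $\Omega_{k+1}$ contains $W_{k+1}$ and a minimizer of $\Lag(\cdot,z_{k+1})$ over $\Omega$. An \emph{initialization} is a triple $(y_1,\bar X_1,\V_1)$ with $\dim\V_1=\rp+\rc$; open sets refer to the natural topology on these triples. A \emph{run} is any sequence consistent with the three steps. In all runs constructed below, $\dim\V_k=\rp+\rc$ throughout the iterations considered. The algorithm draws its primal iterates from the candidates $W_k$, so we state primal bounds for the candidates.

\subsection{Regular SDPs and known rates}
\begin{assumption}[Regularity]\label{as:reg}
The SDP $\min\{\ip CX:\A X=b,X\succeq0\}$ and its dual have unique solutions $X^\star$ and $y^\star$. With $Z^\star=Z(y^\star)$ and $\rs=\rank X^\star$, we have
\[
Z^\star X^\star=0,\qquad \rank Z^\star=n-\rs,\qquad 2\le\rs<n,\qquad a\ge2\tr X^\star .
\]
\end{assumption}
Uniqueness and strict complementarity are generic properties of solvable SDPs \cite{AHO}. Under Assumption~\ref{as:reg}, $g$ grows quadratically away from $y^\star$ on each sublevel set \cite[Lemma 3.3]{DG}. Any pair $(\rp,\rc)$ with $\rc\ge1$ reaches $g(y_k)-g^\star\le\epsilon$ within $\bigO(1/\epsilon)$ iterations \cite[Theorem 3.1]{DG}. If $\rc\ge\rs$, $\beta\le1/2$ and $\rho$ is chosen suitably, then $\bigO(\log(1/\epsilon))$ iterations suffice \cite[Theorem 3.2]{DG}.

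We need the known sublinear bound in a form that is uniform over initial models. Put
\[
\Delta_k=\Lag_\rho(W_{k+1},y_k)+g(y_k),\qquad \Phi_k=\Delta_k+\tfrac3\beta\,(g(y_k)-g^\star).
\]
\begin{lemma}[Upper bound]\label{lem:upper}
Under Assumption~\ref{as:reg}, we have $\Delta_k\ge\frac\rho2\|b-\A W_{k+1}\|^2$, and $\Phi_k$ is nonincreasing. Moreover, $\Phi_k=\bigO(1/k)$ uniformly over all runs with $\|y_1-y^\star\|\le1$.
\end{lemma}
The standard argument is recalled in Appendix~\ref{app:lemmas}. For a given SDP and given parameters, let $N(\epsilon)$ be the largest number of iterations that a run with $\|y_1-y^\star\|\le1$ needs to reach $g(y_k)-g^\star\le\epsilon$. Lemma~\ref{lem:upper} gives $N(\epsilon)=\bigO(1/\epsilon)$.

\section{A Zigzag Between Past and Current Eigenvectors}\label{sec:idea}
\subsection{A conceptual example}
The following discussion is informal. Consider the regular SDP
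\begin{equation}\label{eq:small}
\min_{X\in\Sym^3}\ X_{33}\quad\mathrm{subject~to}\quad
\begin{bmatrix}X_{11}&X_{12}\\X_{12}&X_{22}\end{bmatrix}=\begin{bmatrix}3&0\\0&1\end{bmatrix},\quad X\succeq0,\quad\tr X\le8 .
\end{equation}
Here $y\in\Sym^2$, $Z(y)=(-y)\oplus1$, $X^\star=\diag(3,1,0)$ and $y^\star=0$. The ideal bundle is the plane $x_3=0$. Near the solution, two current eigenvectors span this plane exactly.

Now take $(\rp,\rc)=(1,1)$, $y_k=0$ and the tilted bundle $x_3=\tau(x_1+x_2)$. If the aggregate is unused, then $z_{k+1}=\tau^2(1,1)(1,1)^\T$. The current eigenvector is $(1,1,0)$, and the past eigenvector is close to $(1,0,\tau)$. These span a plane close to $x_3=\tau(x_1-x_2)$, which is tilted just as much. The bundle thus swings back and forth about the past eigenvector. That vector changes its tilt only by a factor $1+\bigO(\tau^2)$ per swing, so a gap of order $\tau^2$ survives for order $\tau^{-2}$ iterations.

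A proof must show that this motion is stable in the presence of the aggregate, descent steps and general constraints.

\subsection{The zigzag map}
In all our constructions, the tilt of the bundle has direction $(1,h)$. A scalar $B$ records the influence of the aggregate. To leading order, the current eigenvector is the top eigenvector of
\[
G(h,B)=\begin{bmatrix}1&h\\h&B\end{bmatrix},
\]
and the next value of $h$ is
\[
\psi(h,B)=-\operatorname{sign}(h)\bigl(\chi+\sqrt{1+\chi^2}\bigr),\qquad\text{where }\chi=\frac{1-B}{2|h|}.
\]
\begin{lemma}[Zigzag map]\label{lem:zig}
Let $h\ne0$. The eigenvalues of $G(h,B)$ differ by at least $2|h|$. The larger one is at least $1$ and has eigenvector $(-\psi(h,B),1)$. Furthermore:
\begin{enumerate}[leftmargin=*]\setlength{\itemsep}{0pt}
\item If $|h|\in[1,2]$ and $B\in[0,\frac14]$, then $|\psi|\in[1.1,1.7]$ and the smaller eigenvalue is at most $-\frac38$.
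\item If $|h|\in[\frac34,2]$ and $B\in[0,\frac54]$, then $|\psi|\in[0.8,1.9]$ and $\min\{\psi^2,B\}\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The eigenvalues are $\frac{1+B}2\pm|h|\sqrt{1+\chi^2}$, and the second row gives the eigenvector. The function $\chi+\sqrt{1+\chi^2}$ is increasing. In the two cases, $\chi\in[\frac3{16},\frac12]$ and $\chi\in[-\frac16,\frac23]$, respectively. Finally, $B\ge1$ implies $\chi\le0$ and hence $|\psi|\le1$.
\end{proof}
In both cases the interval for $|h|$ is mapped into its interior, which leaves room for perturbations.

\section{Lower Bounds for \alg}\label{sec:main}
Throughout this section, $\rho>0$ and $\beta\in(0,1)$ are arbitrary and fixed.

\subsection{Subproblem solutions and null steps}
The following two lemmas, proved in Appendix~\ref{app:lemmas}, let us follow a run exactly.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
Let $W=\eta\bar X_k+P\in\Omega_k$ with $\tr W<a$, and let $Z=Z(y_k+\rho(b-\A W))$. Then $W$ solves the subproblem in Step a) if and only if
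\begin{equation}\label{eq:kkt}
x^\T Zx\ge0\ \ (x\in\V_k),\qquad\ip Z{\bar X_k}\ge0,\qquad\ip ZP=\eta\ip Z{\bar X_k}=0 .
\end{equation}
In this case, every other solution has the same image under $\A$ and also satisfies \eqref{eq:kkt}.
\end{lemma}

\begin{lemma}[Null steps]\label{lem:null}
Under Assumption~\ref{as:reg},
\begin{equation}\label{eq:pred}
2\Delta_k\ \ge\ g(y_k)-g_k(z_{k+1})\ \ge\ \ip{Z^\star}{W_{k+1}}-\frac{\|y_k-y^\star\|^2}{4\rho}.
\end{equation}
Consequently, there is $\kappa>0$, depending only on the SDP, $\rho$ and $\beta$, such that step $k$ is null whenever $\|y_k-y^\star\|<\kappa\ip{Z^\star}{W_{k+1}}$.
\end{lemma}

\subsection{A tight bound on every regular SDP}
Our main result shows that the zigzag does not depend on the special form of \eqref{eq:small}.

\begin{theorem}[Every regular SDP]\label{thm:every}
Let \eqref{eq:P} satisfy Assumption~\ref{as:reg}, and let $(\rp,\rc)=(\rs-1,1)$. There are $c,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0)$, there is a nonempty open set of initializations, with $\|y_1-y^\star\|\le\epsilon/c$, from which every run satisfies
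\[
g(y_k)-g^\star>\epsilon\quad\text{and}\quad\max\{|\ip C{W_{k+1}}-p^\star|,\ \|\A W_{k+1}-b\|\}>\epsilon
\qquad\text{for all }1\le k\le c/\epsilon .
\]
In particular, $N(\epsilon)=\Theta(1/\epsilon)$.
\end{theorem}
The proof is in Appendix~\ref{app:every}. For a general map $\A$, tilting the bundle also tilts the eigenvectors of the slack, by an amount of the same order. This response is governed by a monotone linear operator. We can therefore prescribe the \emph{relative} tilt and reproduce the picture of Section~\ref{sec:idea}.

\subsection{Sublinear convergence for all time}
Theorem~\ref{thm:every} concerns a finite horizon during which all steps are null. The next result follows a run forever, through descent steps and changes of the aggregate. It allows a neutral initial aggregate such as $I/3$.

\begin{theorem}[A persistent zigzag]\label{thm:forever}
Apply \alg{} to \eqref{eq:small} with $(\rp,\rc)=(1,1)$. There is $\tau_0>0$ with the following property. Suppose that $0<\tau_1<\tau_0$, $\frac34<h_1<1$, and
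\[
\V_1=\{x\in\RR^3:x_3=\tau_1(x_1+h_1x_2)\},\qquad(\bar X_1)_{33}>2\tau_1^2,\qquad0<\|y_1\|<\tau_1^2 .
\]
Then there is $c>0$, depending on the initialization, such that every run satisfies the following for all $k\ge1$:
\begin{enumerate}[leftmargin=*]\setlength{\itemsep}{0pt}
\item Both $g(y_k)-g^\star$ and $\ip C{W_{k+1}}-p^\star$ lie between $c/k$ and $1/(ck)$.
\item If $g(y)\le g_k(y)+\frac\gamma2\|y-y_k\|^2$ for all $y$, then $\gamma\ge ck$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:forever}. The inequality in the second item is the quadratic closeness condition of \cite[Theorem 6]{LZ}. That hypothesis therefore cannot be replaced by $\dim\V_k\ge\rs$.

\subsection{Bundles larger than the optimal rank}
\begin{theorem}[Bundles of dimension up to $2\rs-2$]\label{thm:large}
Let $\rs\ge2$ and $1\le\rp,\rc\le\rs-1$. There is a regular SDP with optimal rank $\rs$ and $y^\star=0$, independent of $\rho$ and $\beta$, for which some initial model $(\bar X_1,\V_1)$ and some $c>0$ have the following properties:
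\begin{enumerate}[leftmargin=*]\setlength{\itemsep}{0pt}
\item From $y_1=0$, every run has $\dim\V_k=\rp+\rc$ and $\ip C{W_{k+1}}-p^\star\ge c/k$ for all $k\ge1$.
\item For each small $\epsilon>0$, there is $y_1$ with $\|y_1\|\le\epsilon/c$ from which every run has $g(y_k)-g^\star>\epsilon$ for all $k\le c/\epsilon$. In particular, $N(\epsilon)=\Theta(1/\epsilon)$.
\end{enumerate}
\end{theorem}
The construction in Appendix~\ref{app:large} adds auxiliary blocks that the algorithm never solves exactly. Each of them occupies one past and one current eigenvector forever.

\begin{remark}[Keeping all positive weights]
In the runs of Theorems~\ref{thm:every} and \ref{thm:large}, the matrix $P$ has rank exactly $\rp$. Their lower bounds therefore also hold for the variant that retains precisely the eigenvectors of $P$ with positive eigenvalue, with no cap on their number. \hfill$\square$
\end{remark}

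\section{Conclusion}\label{sec:end}
The requirement $\rc\ge\rs$ behind the linear rate of \alg{} on SDPs cannot be relaxed to $\rp+\rc\ge\rs$. With one current eigenvector and a bundle of dimension $\rs$, the worst-case dual complexity is $\Theta(1/\epsilon)$ on every regular instance.

We have not shown that the slow phase can last forever on every regular instance. Our examples with $\rp+\rc>\rs$ use block structure and special initial models, and we do not know whether generic instances behave alike. We make no claim about Step c) when $\rp\ge\rs$.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
\textbf{Organization.} Appendix~\ref{app:lemmas} proves the basic lemmas. Appendices~\ref{app:every}, \ref{app:forever} and \ref{app:large} prove the three theorems and are independent of one another. For a matrix $T$, we write
\[
\Gamma(T)=\begin{bmatrix}I\\T\end{bmatrix},
\]
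so that $\range\Gamma(T)$ is the graph of $T$. A prime marks a quantity at the next iteration.

\section{Proofs of the basic lemmas}\label{app:lemmas}
Let $s=b-\A W_{k+1}$ and $\pi_k=g(y_k)-g_k(z_{k+1})$. The gradient of $\Lag_\rho(\cdot,y_k)$ at $W_{k+1}$ is $Z(z_{k+1})$, so $W_{k+1}$ minimizes $\Lag(\cdot,z_{k+1})$ over $\Omega_k$. Since $\Lag(W_{k+1},y_k)+g(y_k)\ge0$, we get
\begin{equation}\label{eq:pi}
\Delta_k\ge\tfrac\rho2\|s\|^2,\qquad
\pi_k=g(y_k)+\Lag(W_{k+1},z_{k+1})=\Delta_k+\tfrac\rho2\|s\|^2\in[\Delta_k,2\Delta_k].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:upper}}
At a descent step, $W_{k+1}\in\Omega_{k+1}$ gives $\Delta_{k+1}\le\Delta_k+\rho\|s\|^2\le3\Delta_k$, while $g$ drops by at least $\beta\Delta_k$. Hence $\Phi_{k+1}\le\Phi_k-\Delta_k$.

At a null step, $\Omega_{k+1}$ contains the segment from $W_{k+1}$ to a minimizer of $\Lag(\cdot,z_{k+1})$ over $\Omega$. Along this segment, $\Lag_\rho(\cdot,y_k)$ has bounded curvature and initial slope $g_k(z_{k+1})-g(z_{k+1})\le-(1-\beta)\Delta_k$. In both cases, therefore, $\Phi_{k+1}\le\Phi_k-c\min\{\Delta_k,\Delta_k^2\}$ for a constant $c>0$.

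For every $y$ we have $\Lag_\rho(W_{k+1},y_k)\ge\Lag(W_{k+1},y)-\|y-y_k\|^2/(2\rho)$. Taking $y=y_k+\lambda(y^\star-y_k)$ with $\lambda\in[0,1]$ gives
\[
\Delta_k\ge\lambda(g(y_k)-g^\star)-\lambda^2\|y_k-y^\star\|^2/(2\rho).
\]
By quadratic growth, a small fixed $\lambda$ yields $\Phi_k=\bigO(\Delta_k)$. Since $\Phi_1$ is uniformly bounded, $\Phi_{k+1}\le\Phi_k-\tilde c\,\Phi_k^2$ for a uniform $\tilde c>0$. Thus $\Phi_k=\bigO(1/k)$. \qed

\subsection{Proof of Lemma~\ref{lem:kkt}}
The trace bound is inactive, so \eqref{eq:kkt} is the optimality condition for a convex function on a convex cone. The objective is linear plus a strictly convex function of $\A X$. All solutions therefore share $\A W$ and $\ip CW$, and hence $Z$ and $\ip ZW=0$. The last number is the sum of the nonnegative terms $\ip ZP$ and $\eta\ip Z{\bar X_k}$, so both vanish. \qed

\subsection{Proof of Lemma~\ref{lem:null}}
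We have $\Lag(W_{k+1},z_{k+1})=p^\star+\ip{Z^\star}{W_{k+1}}+\ip{y_k-y^\star}s+\rho\|s\|^2$ and $g(y_k)\ge-p^\star$. Minimizing over $s$ and using \eqref{eq:pi} gives \eqref{eq:pred}.

The number $\theta=\ip{Z^\star}{W_{k+1}}$ is bounded, because $W_{k+1}\in\Omega$. If $\|y_k-y^\star\|<\kappa\theta$ with $\kappa$ small, then $\pi_k\ge\theta/2$. Lipschitz continuity also gives $g(y_k)-g(z_{k+1})\le g(y_k)-g^\star<\beta\theta/2$, so the test fails. \qed

\section{Proof of Theorem~\ref{thm:every}}\label{app:every}
Put $r=\rs$. Choose an orthonormal basis in which $X^\star=\Sigma\oplus0$ and $Z^\star=0\oplus D$, with $\Sigma\succ0$ diagonal and $D\succ0$. The subscripts $F$ and $N$ denote the first $r$ and the last $n-r$ indices.

The map $\A$ is injective on $\Sym^r\oplus0$. Otherwise $X^\star$ could be moved within its face without changing $\A X^\star$ or the cost, contradicting uniqueness. Equivalently,
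\begin{equation}\label{eq:inj}
S\mapsto\bigl(\A^*\A(S\oplus0)\bigr)_{FF}\quad\text{is positive definite on }\Sym^r .
\end{equation}

\subsection{Choice of the tilt}
For $Q\in\RR^{(n-r)\times r}$, \eqref{eq:inj} gives a unique $M=M(Q)\in\Sym^n$ with
\[
M_{NF}=Q,\qquad M_{NN}=0,\qquad(\A^*\A M)_{FF}=0 .
\]
Define the linear map $\K(Q)=\rho\,(\A^*\A M(Q))_{NF}$. Then $\ip{\K(Q)}Q=\frac\rho2\|\A M(Q)\|^2\ge0$.

For $T\ne0$, the inner product of $DT+\K(T\Sigma)$ with $T\Sigma$ is therefore positive. Hence $T\mapsto DT+\K(T\Sigma)$ is bijective. Fix $\nu\in\RR^{n-r}$ with $\nu^\T D\nu=1$, and let $T_0\ne0$ solve $DT_0+\K(T_0\Sigma)=D\nu e_1^\T$. Then
\begin{equation}\label{eq:E0}
E_0:=-D^{-1}\K(T_0\Sigma)=T_0-\nu e_1^\T .
\end{equation}

\subsection{A reduced subproblem}
Consider a state $(y,\bar X,\range\Gamma(T))$ whose data $(y,\bar X,T)$ are near the \emph{base data} $(y^\star,e_re_r^\T,0)$. Let
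\[
f(S,\eta)=\Lag_\rho(W,y),\qquad W=\eta\bar X+\Gamma(T)S\Gamma(T)^\T ,
\]
where $S\succeq0$ has rank $r-1$ and $(S,\eta)$ is near $(\Sigma-\Sigma_{rr}e_re_r^\T,\Sigma_{rr})$. The matrix $\Xi=S+\eta e_re_r^\T$ is a smooth coordinate on this manifold and ranges over a neighborhood of $\Sigma$ in $\Sym^r$. The inverse map is given by $\eta=1/(\Xi^{-1})_{rr}$.

At the base data, $f=p^\star+\frac\rho2\|\A((\Xi-\Sigma)\oplus0)\|^2$. For nearby data, $f$ is thus uniformly strongly convex in $\Xi$ on a fixed ball around $\Sigma$. It has a critical point in that ball, whose distance to $\Sigma$ is at most a constant times the distance of the data to the base data.

From now on, $(S,\eta)$ denotes this critical point and $Z=Z(y+\rho(b-\A W))$. Let $p$ be the unit vector near $e_r$ that spans $\ker S$, and put $\Pi=I-pp^\T$. The tangent space at $S$ is $\{\dot S:p^\T\dot Sp=0\}$, so for some $\mu\in\RR$,
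\begin{equation}\label{eq:stat}
\ip Z{\bar X}=0,\qquad\Gamma(T)^\T Z\,\Gamma(T)=\mu pp^\T .
\end{equation}

Suppose that $\mu>0$. Since $\tr W<a$, Lemma~\ref{lem:kkt} shows that $W$ solves the subproblem in Step a). Any solution $(\tilde S,\tilde\eta)$ has $\tilde Sp=0$ and the same image under $\A$. On the subspace $\{\tilde Sp=0\}$, the linear map
\[
(\tilde S,\tilde\eta)\mapsto\A\bigl(\tilde\eta\bar X+\Gamma(T)\tilde S\Gamma(T)^\T\bigr)
\]
is injective at the base data, and hence nearby. The solution is therefore unique. Since $\rank S=\rp$, the past eigenvectors span $\Gamma(T)p^\perp$, and the aggregate does not change.

\subsection{One iteration}
Let $0<\tau\le\delta\le1$ and $q=\Gamma(\tau T_0)e_r$. Constants in $\bigO(\cdot)$ are independent of $\tau$ and $\delta$. We use the conditions
\begin{gather}
\|y-y^\star\|<\tau^2,\qquad\bigl\|\bar X-qq^\T/\|q\|^2\bigr\|<\tau^3,\label{eq:I0}\\
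\|T-\tau(T_0+h\nu e_r^\T)\|\le\sqrt\delta\,\tau\quad\text{for some $h$ with }|h|\in[1,2],\label{eq:I1}\\
\|(T-\tau T_0)\Pi\|\le\delta\tau .\label{eq:I2}
\end{gather}
Condition \eqref{eq:I1} describes the swinging bundle. Condition \eqref{eq:I2} describes its slowly moving part.

\begin{lemma}\label{lem:step}
There is $c_1>0$ such that the following holds for all sufficiently small $\delta$. Under \eqref{eq:I0}--\eqref{eq:I2}, we have $\mu>0$ and $\ip{Z^\star}W\ge c_1\tau^2$. The next bundle is the graph of a matrix $T'$ that satisfies \eqref{eq:I1}. The projector $\Pi'$ for the data $(y,\bar X,T')$ satisfies
\begin{equation}\label{eq:drift}
(T'-\tau T_0)\Pi'=(T-\tau T_0)\Pi+\bigO(\tau^3).
\end{equation}
\end{lemma}

\begin{proof}
The data are within $\bigO(\tau)$ of the base data. Hence $\Xi-\Sigma$, $p-e_r$ and $Z-Z^\star$ are all $\bigO(\tau)$.

\emph{The blocks of $W$ and $Z$.} Since $S=\Pi S\Pi$, conditions \eqref{eq:I0} and \eqref{eq:I2} give
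\[
W_{NF}=\tau T_0\Sigma+\bigO(\delta\tau),\qquad W_{NN}=\tau^2T_0\Sigma T_0^\T+\bigO(\delta\tau^2).
\]
In particular, $\ip{Z^\star}W=\ip D{W_{NN}}\ge c_1\tau^2$ with $c_1=\frac12\ip D{T_0\Sigma T_0^\T}>0$.

The two equations in \eqref{eq:stat} give $Z_{rr}=\bigO(\tau^2)$ and $Z_{FF}=\mu pp^\T+\bigO(\tau^2)$. Hence $\mu=\bigO(\tau^2)$ and $Z_{FF}=\bigO(\tau^2)$. We also have
\[
Z-Z^\star=\rho\A^*\A(W-X^\star)+\bigO(\tau^2).
\]
The $FF$ block of this identity, together with \eqref{eq:inj} and $W_{NN}=\bigO(\tau^2)$, gives $W-X^\star=M(W_{NF})+\bigO(\tau^2)$. Its $NF$ block then gives $Z_{NF}=\K(W_{NF})+\bigO(\tau^2)$. By \eqref{eq:E0},
\begin{equation}\label{eq:E}
E:=-Z_{NN}^{-1}Z_{NF}=\tau E_0+\bigO(\delta\tau).
\end{equation}

\emph{The Schur complement.} Let $H=Z_{FF}-Z_{FN}Z_{NN}^{-1}Z_{NF}$. For every matrix $U$ of the size of $T$,
\begin{equation}\label{eq:schur}
\Gamma(U)^\T Z\,\Gamma(U)=H+(U-E)^\T Z_{NN}(U-E).
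\end{equation}
First take $U=\tau T_0$ and consider the $(r,r)$ entry. The left side is $q^\T Zq=\bigO(\tau^3)$, by \eqref{eq:stat} and \eqref{eq:I0}. Since $r\ge2$, \eqref{eq:E0} and \eqref{eq:E} give $(\tau T_0-E)e_r=\bigO(\delta\tau)$. Thus $H_{rr}=\bigO(\delta\tau^2)$.

Next take $U=T$. With $t=e_1+he_r$, we have $T-E=\tau\nu t^\T+\bigO(\sqrt\delta\,\tau)$, and so
\[
\mu pp^\T=H+\tau^2tt^\T+\bigO(\sqrt\delta\,\tau^2).
\]
The $(r,r)$ entry gives $\mu=\tau^2(h^2+\bigO(\sqrt\delta))>0$. It follows that
\begin{equation}\label{eq:H}
-H/\tau^2=tt^\T-h^2e_re_r^\T+\bigO(\sqrt\delta).
\end{equation}
The leading term equals $G(h,0)$ on the span of $e_1,e_r$ and vanishes on its orthogonal complement. By Lemma~\ref{lem:zig}, it has one eigenvalue that is at least $1$, and its other eigenvalues are nonpositive.

\emph{The current eigenvector.} Let $(w,w_N)$ be an eigenvector of $Z$ for its smallest eigenvalue $-\lambda$. We have $\lambda>0$, because $H$ has a negative eigenvalue. The Schur complement of $Z+\lambda I$ is $H+\lambda I+\bigO(\lambda\tau^2)$. It is positive semidefinite and annihilates $w\ne0$. Hence $\lambda=\bigO(\tau^2)$, and $w$ is a top eigenvector of a symmetric matrix of the form $-H+\bigO(\tau^4)$. By \eqref{eq:H} and Lemma~\ref{lem:zig}, we may normalize $p^\T w=1$, and then
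\[
w=-\psi(h,0)e_1+e_r+\bigO(\sqrt\delta),\qquad
w_N=-(Z_{NN}+\lambda I)^{-1}Z_{NF}w=\tau E_0w+\bigO(\delta\tau).
\]

\emph{The next bundle.} It is the graph of the matrix $T'$ defined by $T'\Pi=T\Pi$ and $T'w=w_N$. Put $h'=-w_1$. Then $|h'|\in[1,2]$ by Lemma~\ref{lem:zig}. Let $\Lambda=T'-\tau(T_0+h'\nu e_r^\T)$.

From \eqref{eq:I2} and $\Pi e_r=\bigO(\tau)$, we get $\Lambda\Pi=\bigO(\delta\tau)$. From \eqref{eq:E0} and $w_r=1+\bigO(\tau)$, we get
\[
\Lambda w=-\tau\nu w_1(1-w_r)+\bigO(\delta\tau)=\bigO(\delta\tau).
\]
Since $p=w-\Pi w$, it follows that $\Lambda=\bigO(\delta\tau)$. For small $\delta$, this proves \eqref{eq:I1} for $T'$.

\emph{The drift.} Because $T'S=TS$, the pair $(S,\eta)$ represents the same matrix $W$ for the new data. The derivative of the new reduced objective at this pair is determined by $\ip Z{\bar X}=0$ and by $\Gamma(T')^\T Z\,\Gamma(T')$. The latter is $\bigO(\tau^2)$ by \eqref{eq:schur}. Strong convexity gives $\Xi'-\Xi=\bigO(\tau^2)$, and hence $\Pi'-\Pi=\bigO(\tau^2)$. Now \eqref{eq:drift} follows from $T'\Pi=T\Pi$ and $T'-\tau T_0=\bigO(\tau)$.
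\end{proof}

\subsection{Completing the proof}
Fix $\delta$ as in Lemma~\ref{lem:step}, and let $c_2=\min\{1,\kappa c_1\}$. Note that $b=\A X^\star\ne0$ by \eqref{eq:inj}. Fix
\[
0<c_3<\min\{c_2\|b\|,\ c_1/(1+\|y^\star\|)\},
\]
and, for small $\epsilon$, define $\tau$ by $\epsilon=c_3\tau^2$. Consider all initializations in which $\bar X_1$ satisfies \eqref{eq:I0}, $\V_1=\range\Gamma(T_1)$, and
\[
\|T_1-\tau(T_0+\nu e_r^\T)\|<\tau^2,\qquad\|y_1-y^\star\|<c_2\tau^2,\qquad g(y_1)-g^\star>\epsilon .
\]
This set is open. It is nonempty because $g(y^\star-\sigma b)-g^\star\ge\sigma\|b\|^2$ for $\sigma\ge0$.

Initially, \eqref{eq:I1} holds with $h=1$, and the left side of \eqref{eq:I2} is $\bigO(\tau^2)$. As long as \eqref{eq:I2} holds, Lemmas~\ref{lem:step} and \ref{lem:null} show that the step is null, the aggregate is unchanged, and \eqref{eq:I1} is preserved. By \eqref{eq:drift}, the left side of \eqref{eq:I2} at iteration $k$ is $\bigO(\tau^2+k\tau^3)$. The induction therefore continues for all $k\le c_4/\tau^2$, where $c_4>0$ is independent of $\tau$.

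For these $k$, we have $g(y_k)-g^\star=g(y_1)-g^\star>\epsilon$ and
\[
\ip C{W_{k+1}}-p^\star+\ip{y^\star}{b-\A W_{k+1}}=\ip{Z^\star}{W_{k+1}}\ge c_1\tau^2>(1+\|y^\star\|)\epsilon .
\]
This proves both lower bounds. Lemma~\ref{lem:upper} gives the matching upper bound on $N(\epsilon)$. \qed

\section{Proof of Theorem~\ref{thm:forever}}\label{app:forever}
Let $F=\{1,2\}$ and $b=\diag(3,1)$. We have $p^\star=g^\star=0$ and $Z^\star=C$. With $\lambda=\max\{\lambda_{\max}(y),0\}$,
\begin{equation}\label{eq:sharp}
g(y)=\ip b{\lambda I-y}+4\lambda\ge\|y\| .
\end{equation}
We will show that $\V_k=\range\Gamma(t_k^\T)$ for some $t_k=\tau_k(1,h_k)$ with $\tau_k>0$. For such a bundle, write $P=\Gamma S\Gamma^\T$, where $\Gamma=\Gamma(t^\T)$ and $S\succeq0$. The conditions \eqref{eq:kkt} become
\begin{equation}\label{eq:kkt3}
tt^\T-z\succeq0,\qquad(tt^\T-z)S=0,\qquad\ip z{\bar X_{FF}}\le\bar X_{33}\ \text{ with equality if }\eta>0 .
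\end{equation}

At the first iteration, these hold with $\eta=0$, $z=t_1t_1^\T$ and $S=b+(y_1-z)/\rho\succ0$. The last inequality in \eqref{eq:kkt3} is strict, so this is the only solution. In particular, $\Phi_1=\bigO(\tau_1^2)$. Lemma~\ref{lem:upper}, \eqref{eq:pred} and \eqref{eq:sharp} now give
\begin{equation}\label{eq:near}
y_k=o(1),\qquad z_{k+1}=o(1),\qquad W_{k+1}=X^\star+o(1).
\end{equation}
Here and below, $o(1)$ tends to zero with $\tau_1$, uniformly in $k$ and in the run. The trace bound is thus always inactive.

\subsection{An invariant region}
Fix a small absolute constant $\delta>0$, and then take $\tau_0$ small. Put $\theta=\bar X_{33}/\bar X_{22}$. We claim that at each iteration $k\ge2$ the bundle has the form above, and that
\begin{gather}
\bar X_{22}>0,\qquad\bar X_{11}\le\delta\bar X_{22},\qquad|\bar X_{12}|\le\delta\bar X_{22},\label{eq:J1}\\
|h|\in[\tfrac34,2],\qquad B:=\min\{h^2,\theta/\tau^2\}\le\tfrac54 .\label{eq:J2}
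\end{gather}
Assume these conditions at one iteration. The constants in $\bigO(\delta)$ below are absolute.

\emph{The dual candidate.} By \eqref{eq:near}, $S=b-\eta\bar X_{FF}+o(1)$ and $\eta\bar X_{22}\le1+o(1)$. Hence
\[
S_{11}\ge3-\delta-o(1),\qquad S_{11}-S_{22}\ge2-o(1),\qquad|S_{12}|\le\delta+o(1).
\]
The top unit eigenvector $\hat u$ of $S$ therefore makes an angle of at most $|S_{12}|/(S_{11}-S_{22})\le0.6\,\delta$ with $e_1$.

By \eqref{eq:kkt3}, $z=tt^\T-\mu pp^\T$, where $\mu\ge0$ and $p$ is a unit vector orthogonal to $\hat u$. Since $(t^\T\hat u)^2=\hat u^\T z\hat u$, we have $\tau=o(1)$. If $\mu>0$, then $S$ is singular, which forces $\eta>0$. Dividing the last condition in \eqref{eq:kkt3} by $\bar X_{22}$ gives
\[
\tau^2(h^2+\bigO(\delta))-\mu(1+\bigO(\delta))\le\theta,\qquad\text{with equality if }\mu>0 .
\]
Thus $\mu/\tau^2=h^2-B+\bigO(\delta)$, and
\begin{equation}\label{eq:z3}
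z=\tau^2\bigl(G(h,B)+\bigO(\delta)\bigr).
\end{equation}

\emph{The next aggregate.} The past eigenvector is parallel to $\Gamma u$, where $u$ is the top eigenvector of $S\Gamma^\T\Gamma=S+\bigO(\tau^2)$. Hence
\[
u=(\cos\phi,\sin\phi)=\hat u+\bigO(\tau^2),\qquad|\phi|\le0.7\,\delta,\qquad R_{FF}=\omega uu^\T\ \text{ with }\omega\in[2,4].
\]
The other unit eigenvector of $P$ in the bundle is $q=\pm(-\sin\phi,\cos\phi,0)+\bigO(\tau)$, so $qq^\T$ satisfies \eqref{eq:J1}. We have $W\ne R$, since $\rank W\ge2$. The new aggregate is thus a convex combination of $\bar X$ and $qq^\T$, and it satisfies \eqref{eq:J1}. Complementarity gives $\ip{Z(z)}{W-R}=0$. By \eqref{eq:z3},
\[
\theta'=\ip z{\bar X'_{FF}}/\bar X'_{22}=\tau^2(B+\bigO(\delta)).
\]

\emph{The next bundle.} By \eqref{eq:z3} and Lemma~\ref{lem:zig}, the current eigenvector is parallel to $(-h',1,0)$, where $h'=\psi(h,B)+\bigO(\delta)$. The next bundle is therefore the graph of $t'=\tau'(1,h')$, with $\tau'$ determined by
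\begin{equation}\label{eq:pivot}
t'^\T u=t^\T u .
\end{equation}
In particular, $\tau'=\tau(1+\bigO(\delta))$ and $B'=\min\{\psi(h,B)^2,B\}+\bigO(\delta)$. The second part of Lemma~\ref{lem:zig} gives \eqref{eq:J2} at the next iteration.

At $k=1$, we have $\eta=0$, and \eqref{eq:z3} holds exactly with $B=h_1^2<1$. The same computation applies with $\bar X_2=qq^\T$. This starts the induction and proves the claim.

\subsection{The tilt decays slowly}
Constants may now depend on $\rho$ and $\beta$. We first show that
\begin{equation}\label{eq:center}
y_k=\bigO(\tau_k^2),\qquad(W_{k+1})_{FF}=b+(y_k-z_{k+1})/\rho=b+\bigO(\tau_k^2).
\end{equation}
The bound on $y_1$ is assumed. After a descent step, $y_{k+1}=z_{k+1}=\bigO(\tau_k^2)$. After a null step, \eqref{eq:sharp} and $g_k(z_{k+1})=-\ip b{z_{k+1}}$ give
\[
(1-\beta)\|y_{k+1}\|\le(1-\beta)g(y_k)<g(z_{k+1})-\beta g_k(z_{k+1})=\bigO(\tau_k^2).
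\]
Since $\tau_{k+1}/\tau_k\in[\frac12,2]$, this proves \eqref{eq:center}.

Let $u_k,\phi_k,\omega_k,R_k$ belong to iteration $k$. At iteration $k+1$, the aggregate part of the solution is $\alpha(W_{k+1}-R_k)$ for some $\alpha\ge0$. By \eqref{eq:center},
\[
S'=(1-\alpha)b+\alpha\omega_ku_ku_k^\T+\bigO((1+\alpha)\tau_k^2).
\]
Testing $S'\succeq0$ on a unit vector orthogonal to $u_k$ gives $\alpha\le1+\bigO(\tau_k^2)$. We may therefore replace $\alpha$ by $\min\{\alpha,1\}$ in this expansion.

The angle of the top eigenvector of $S'$ is half the argument of the complex number
\[
S'_{11}-S'_{22}+2\mathrm iS'_{12}=2(1-\alpha)+\alpha\omega_ke^{2\mathrm i\phi_k}+\bigO(\tau_k^2).
\]
The leading term has modulus at least $1$ and argument between $0$ and $2\phi_k$. So $\phi_{k+1}$ is within $\bigO(\tau_k^2)$ of a point between $0$ and $\phi_k$. Consequently,
\begin{equation}\label{eq:angle}
|\phi_{k+1}-\phi_k|\le|\phi_k|-|\phi_{k+1}|+\bigO(\tau_k^2).
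\end{equation}

Put $\sigma_k=t_k^\T u_k$, which equals $t_{k+1}^\T u_k$ by \eqref{eq:pivot}. For $|h|\le2$ and $|\phi|\le\delta$, the derivative of $\log(\cos\phi+h\sin\phi)$ has absolute value at most $3$. Hence
\[
\log\sigma_{k+1}\ge\log\sigma_k-3|\phi_{k+1}-\phi_k| .
\]
Define $\zeta_k=\sigma_ke^{-3|\phi_k|}=\tau_k(1+\bigO(\delta))$. By \eqref{eq:angle}, $\log\zeta_{k+1}\ge\log\zeta_k-\bigO(\zeta_k^2)$. Thus $\zeta_{k+1}^{-2}\le\zeta_k^{-2}+\bigO(1)$, and $\tau_k^2\ge c/k$ for some $c>0$ that depends on $\tau_1$.

\subsection{Completing the proof}
The primal cost satisfies $\ip C{W_{k+1}}\ge t_k^\T St_k\ge\tau_k^2$. The multiplier $y_k$ is either $y_1\ne0$ or $z_{j+1}$ for some $j<k$. In the latter case, $g(y_k)\ge\|z_{j+1}\|\ge\tau_j^2/2$. This gives both lower bounds in the first item. The upper bounds follow from Lemma~\ref{lem:upper}, \eqref{eq:pred} and \eqref{eq:sharp}. In particular, $\tau_k^2=\bigO(1/k)$.

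Finally, $g(z_{k+1})-g_k(z_{k+1})=8\lambda_{\max}(z_{k+1})\ge\tau_k^2$, whereas $\|z_{k+1}-y_k\|^2=\bigO(\tau_k^4)$. Any admissible $\gamma$ is thus at least a constant times $\tau_k^{-2}$, which proves the second item. \qed

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}
\subsection{The instance}
Put $d=\min\{\rp,\rc\}-1$ and $\ell=\rs-\rp-1$. We partition the indices into one main block and $d$ auxiliary blocks.

The main block has an index $0$ and the indices $F=\{1,2\}\cup J\cup K$, where $|J|=\ell$ and $|K|=\rp-1-d$. We write $I_F,I_J,I_K$ for the coordinate projectors. The cost of this block is $X_{00}$, and its constraint is
\[
\A_0X=\A_0I_F,\qquad\text{where }\A_0X=X_{FF}-\tfrac14\tr(X_{JJ})\,e_1e_1^\T .
\]
Each auxiliary block is a $3\times3$ principal submatrix $Y$. In its own coordinates, it has the constraint $Ye_1=e_1$ and the cost $\ip{0\oplus D}Y$, where $D=\diag(1,2)$.

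The \emph{support} consists of $F$ and the first index of each auxiliary block. It has $\rs$ elements. We also require $X_{ij}=0$ for each pair of support indices in different blocks, and we take $a=2\rs$.

The vector $\A X$ determines the principal submatrix of $X$ on the support. The matrix $C$ is diagonal, zero on the support and positive elsewhere. Hence $p^\star=0$, and the unique primal solution $X^\star$ is the identity on the support. The dual solution $y^\star=0$ is strictly complementary.

Any dual solution satisfies $(\A^*y)X^\star=0$. Every constrained entry has an index in the support, so $\A^*y=0$. Since $\A$ is surjective, $y=0$. The SDP is therefore regular.

\subsection{The subproblems of the blocks}
Let $y=0$. We consider the aggregate $\bar X=(e_2e_2^\T+I_J)/(\ell+1)$ in the main block and bundles of the form
\begin{equation}\label{eq:bundle}
\V=\{x+(t^\T x)e_0:x\in\operatorname{span}(e_1,e_2)\}\oplus\RR^K\oplus\mathcal J\oplus\V^1\oplus\dots\oplus\V^d ,
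\end{equation}
with the following ingredients:
\begin{itemize}[leftmargin=*]\setlength{\itemsep}{0pt}
\item $t=\tau(1,h)$, where $\tau>0$ is small and $|h|\in[1,2]$.
\item $\mathcal J\subseteq\RR^J$ has dimension $\rc-1-d$. This is at most $\ell$ because $\rc<\rs$.
\item $\V^i$ is the span of $\{(1,\xi):\xi\in L_i\}$ in the $i$th auxiliary block, where $L_i\subset\RR^2$ is an \emph{admissible} line. This means that $L_i$ misses the origin and is parallel to neither axis.
\end{itemize}
Such a bundle has dimension $\rp+\rc$. We first solve the subproblem in each block, ignoring the trace bound.

\vspace{3pt}
\noindent\textbf{Auxiliary blocks.} The objective is $\ip{0\oplus D}Y+\frac\rho2\|Ye_1-e_1\|^2$, which is coercive on the semidefinite cone. Suppose that its minimum is small. Then any minimizer is near $e_1e_1^\T$, and $Ye_1=\omega(1,\xi)$ with $\omega>0$ and $\xi\in L_i$.

The matrix $Y-\omega(1,\xi)(1,\xi)^\T$ is positive semidefinite with zero first column. It must vanish, since otherwise removing it would lower the cost. If $\upsilon$ is the direction of $L_i$, stationarity along the line gives $\xi^\T(2D+\rho\omega I)\upsilon=0$. As $\xi\ne0$ and $\upsilon_1\upsilon_2\ne0$, we get $\xi_1\xi_2\ne0$.

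The slack of this block is
\[
Z^i=\begin{bmatrix}\rho(\omega-1)&\frac{\rho\omega}2\xi^\T\\[2pt]\frac{\rho\omega}2\xi&D\end{bmatrix}.
\]
Its quadratic form on $\V^i$ is nonnegative, vanishes at $(1,\xi)$, and is positive at $(0,\upsilon)$. Since $Z^i(1,\xi)\ne0$, the matrix $Z^i$ has a negative eigenvalue $-\lambda$. Its other two eigenvalues are at least $1$, by interlacing.

The eigenvector for $-\lambda$ is $(1,\tilde\xi)$, where $\tilde\xi=-\frac{\rho\omega}2(D+\lambda I)^{-1}\xi$. The vectors $\xi$ and $\tilde\xi$ are not parallel, and both entries of $\xi-\tilde\xi$ are nonzero. The line through $\xi$ and $\tilde\xi$ is thus admissible again.

\vspace{3pt}
\noindent\textbf{Main block.} We look for a solution of the form
\[
W^0=\hat u\hat u^\T+I_K+\alpha(e_2e_2^\T+I_J),\qquad\hat u=u+(t^\T u)e_0,\quad u\in\operatorname{span}(e_1,e_2).
\]
Its objective value is $u^\T tt^\T u+\frac\rho2\|\A_0(W^0-I_F)\|^2$. For $t=0$, the point $(u,\alpha)=(e_1,1)$ is a minimizer. Its Hessian is positive definite, because $\A_0$ is injective on $\Sym^{|F|}$ and the matrices $e_1e_1^\T$, $e_1e_2^\T+e_2e_1^\T$ and $e_2e_2^\T+I_J$ are independent. The implicit function theorem, with parameter $tt^\T$, gives a critical point $(u,\alpha)=(e_1,1)+\bigO(\tau^2)$.

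Let $Q=\bigO(\tau^2)$ be the $\{1,2\}$ block of $\rho\A_0(I_F-W^0)$. On the indices $0,\{1,2\},J,K$, the slack is
\[
Z^0=1\oplus(-Q)\oplus\zeta I\oplus0,\qquad
\zeta=\tfrac14Q_{11}-\rho(1-\alpha)=\tfrac14Q_{11}-Q_{22}-\rho u_2^2 .
\]
Stationarity means that $(tt^\T-Q)u=0$ and $Q_{22}=\ell\zeta$.

The first equation gives $tt^\T-Q=\mu pp^\T$, where $p=e_2+\bigO(\tau^2)$ is a unit vector orthogonal to $u$ and $\mu=\bigO(\tau^2)$. Hence $Q_{11}=\tau^2+\bigO(\tau^4)$ and $Q_{12}=\tau^2h+\bigO(\tau^4)$. Put $B=\frac{\ell}{4(\ell+1)}\in[0,\frac14]$. The second equation then gives
\begin{equation}\label{eq:mainblock}
\zeta=\frac{\tau^2}{4(\ell+1)}+\bigO(\tau^4),\qquad
Q=\tau^2G(h,B)+\bigO(\tau^4),\qquad
\mu=\tau^2(h^2-B)+\bigO(\tau^4).
\end{equation}
Thus $\zeta,\mu>0$, and \eqref{eq:kkt} holds in this block. The optimal value of the block is $\tau^2+\bigO(\tau^4)$.

\subsection{The run from $y_1=0$}
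Let $W$ be the direct sum of the block solutions. It is near $X^\star$, so $\tr W<a$. It satisfies the constraints between blocks exactly. Its slack $Z$ is therefore block diagonal, and \eqref{eq:kkt} holds.

By Lemma~\ref{lem:kkt}, in any other solution $\range P$ lies in the span $\mathcal U$ of $\hat u$, $\RR^K$ and the $d$ vectors $(1,\xi)$. The principal submatrix on the support is also the same for all solutions. Restriction to the support is injective on $\mathcal U$, and its image does not contain the main-block vector $e_2\in\range\bar X$. This submatrix thus determines $\eta$ and $P$, so the solution is unique. Since $\rank P=1+|K|+d=\rp$, the past eigenvectors span $\mathcal U$, and the aggregate is unchanged.

By \eqref{eq:mainblock} and Lemma~\ref{lem:zig}, the spectrum of $Z$ consists, in increasing order, of
\begin{itemize}[leftmargin=*]\setlength{\itemsep}{0pt}
\item $d+1$ negative eigenvalues, one in each block;
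\item the eigenvalue $0$ on $\RR^K$;
\item the eigenvalue $\zeta\le\frac14\tau^2+\bigO(\tau^4)$ on $\RR^J$;
\item the remaining eigenvalues, which are at least $\frac38\tau^2-\bigO(\tau^4)$.
\end{itemize}
If $\rc>d+1$, then $K$ is empty. In all cases, therefore, the current eigenvectors span the negative eigenspace and a subspace of $\RR^J$ of dimension $\rc-1-d$.

The next bundle again has the form \eqref{eq:bundle}, with $h'=\psi(h,B)+\bigO(\tau^2)$ and $t'^\T u=t^\T u$. Hence
\begin{equation}\label{eq:tau}
|h'|\in[1,2],\qquad\tau'=\tau\,(1+\bigO(\tau^2)).
\end{equation}
The step is null by Lemma~\ref{lem:null}, because $y=y^\star$ and $\ip{Z^\star}W=\ip CW\ge(t^\T u)^2\ge\tau^2/2$.

Start with a small $\tau_1$, with $h_1=1$, and with admissible lines close to the origin. Each block solution remains feasible at the next iteration, so the optimal value of each block is nonincreasing. The auxiliary values therefore stay small. For the main block, \eqref{eq:tau} and the value $\tau^2+\bigO(\tau^4)$ give $\tau_k\le2\tau_1$ by induction.

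The analysis thus applies at every iteration. By \eqref{eq:tau}, $\tau_{k+1}^{-2}\le\tau_k^{-2}+\bigO(1)$. Hence $\ip C{W_{k+1}}\ge c_0/k$ for some $c_0>0$, which proves the first item.

\subsection{The dual lower bound}
The estimates above are uniform for penalties in $[\rho/2,\rho]$, so one initial model and one constant $c_0$ serve all of them. Let $\sigma\in(0,\frac12]$ and $y_1=-\sigma\rho b$. Then
\begin{align*}
\Lag_\rho((1-\sigma)X,y_1)&=(1-\sigma)\Lag_{(1-\sigma)\rho}(X,0)+\text{const},\\
y_1+\rho\bigl(b-\A((1-\sigma)X)\bigr)&=(1-\sigma)\rho\,(b-\A X).
\end{align*}
While its steps are null, a run from $y_1$ therefore has the same models and dual candidates as a run from $0$ with penalty $(1-\sigma)\rho$. Its primal candidates are scaled by $1-\sigma$, so $\ip{Z^\star}{W_{k+1}}\ge c_0/(2k)$.

By Lemma~\ref{lem:null}, the steps remain null as long as $\sigma\rho\|b\|<\kappa c_0/(2k)$. During this time, $g(y_k)-g^\star=g(y_1)\ge\sigma\rho\|b\|^2$. Taking $\sigma=2\epsilon/(\rho\|b\|^2)$ proves the lower bound in the second item. Lemma~\ref{lem:upper} gives the matching upper bound. \qed

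\end{document}
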